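\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\textsc{Anti-concentration and Comparison of Gaussian Random Fields after Polyhedral Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyhedral selection rule picks one of $M$ models, each described by $\nu$ linear inequalities, and reports $k$ linear functions of the data. Examples are the supremum over a polytope, the $k$ largest coordinates, and the lasso. We prove that, for a Gaussian vector with arbitrary mean and covariance, the output of such a rule carries at most a constant times as much Fisher information about the covariance as $m = h\log(e+\nu/h)$ Gaussian variables can, where $h = 1+k+\log M$. The order of $m$ is optimal. This gives anti-concentration inequalities and variance lower bounds for all convex or homogeneous statistics of the output, with no condition on the marginal variances. In particular, we determine the worst-case concentration function of a Gaussian supremum over a symmetric polytope from its number of vertices and its degree. We also obtain a Gaussian comparison inequality and a high-dimensional central limit theorem for the whole output, both in total variation. The proof rests on a reverse form of the Gaussian B-inequality for polyhedra.
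\end{abstract}

\section{Introduction}\label{sec:intro}

A statistic that depends on $m$ fixed linear functions of a Gaussian vector barely notices a relative change of the covariance that is smaller than $m^{-1/2}$. If the vector is centered and the statistic is homogeneous, it therefore cannot concentrate at a smaller relative scale. In this paper, we prove that both facts survive when the linear functions are chosen after looking at all of the data, provided that the choice is described by linear inequalities.

Concentration at small scales is measured by L\'evy's function
\[
Q(Z,\varepsilon) := \sup_{t\in\R}\PP\{t\le Z\le t+\varepsilon\}.
\]
Upper bounds on $Q$, Gaussian comparison inequalities, and central limit theorems are the three tools behind the high-dimensional bootstrap. For the largest coordinate of a vector, and for a single polyhedron with few facets, all three are now available under essentially arbitrary correlations \citep{nazarov2003, cck2015, lopes2026, cckk2026, ck2026}.

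Our starting point is \citet{giessing2023}, who set two further goals: anti-concentration over structured index sets with no assumptions on the marginals, and Gaussian approximation for statistics other than the maximum. He proposed that $Q(Z,\varepsilon)$ has order $\varepsilon/\sqrt{\Var(Z)+\varepsilon^2}$ for Gaussian suprema and order statistics. The lower estimate
\begin{align}\label{eq:lower}
Q(Z,\varepsilon)\ge \frac{\varepsilon}{\sqrt{12\Var(Z)+\varepsilon^2}}
\end{align}
holds for every random variable \citep{bobkov2015, giessing2023}. The upper estimate fails, as \citet[Remark 1]{vijaykumar2026} has shown. (The proposed proof uses that sums of $s$-concave functions are $s$-concave, which two bumps with disjoint supports refute.) In its place, \citet{vijaykumar2026} bounds the density of the maximum of any $M\ge3$ centered jointly Gaussian variables by $4\log M/t$ at $t>0$. This is optimal when only $M$ is known. For the sum of the $k$ largest of $n$ coordinates, however, it grows linearly in $k$, as does the bound of \citet{kozbur2021} for the $k^{th}$ largest coordinate. Independent coordinates suggest $\sqrt{k}$.

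We address both goals through one inequality, which bounds the Fisher information about the covariance in the output of any polyhedral selection rule. Anti-concentration inequalities and variance lower bounds follow from it directly (Section~\ref{sec:main}). For a supremum over a polytope with $M$ vertices and degree $\Delta$, they replace $\log M$ by $\sqrt{\log M\,\log(e+\Delta/\log M)}$. For every homogeneous function of the $k$ largest coordinates, they give the factor $\sqrt{k}\log(en/k)$. We show that the resulting bounds are optimal in the worst case (Section~\ref{sec:literature}). The same inequality yields a Gaussian comparison theorem and, for smooth summands, a central limit theorem. Both hold simultaneously for all events determined by the output (Section~\ref{sec:tv}). The inequality itself is proved in Section~\ref{sec:proof}.

\section{Information and anti-concentration inequalities for polyhedral selection rules}\label{sec:main}

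Throughout, $G\sim\mathcal N(0,I_d)$, $\gamma$ is the standard Gaussian measure on the Euclidean space at hand, $|x|$ is the Euclidean norm, $\|B\|$ is the operator norm, and $c,C>0$ are absolute constants. Gaussian vectors may be degenerate. The following class of procedures is the one studied in post-selection inference \citep{lee2016, tibshirani2016}.

\begin{definition}[Polyhedral selection rule]\label{def:rule}
Let $\{P_a: a\in\mathcal A\}$ be a finite partition of $\R^n$ in which $P_a$ is the solution set of $\nu_a$ affine inequalities, each weak or strict. Let $A_a:\R^n\to\R^{k_a}$ be affine maps, $k_a\ge0$. The associated polyhedral selection rule is
\[
Y(x) := (a, A_a(x)),\qquad x\in P_a .
\]
For a Gaussian vector $X$ in $\R^n$ put $p_a=\PP\{X\in P_a\}$ and
\[
h := 1+\sum_a p_a\Big(k_a+\log\frac1{p_a}\Big),\qquad \nu:=\sum_a p_a\nu_a,\qquad m(X):=h\log\Big(e+\frac{\nu}{h}\Big).
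\]
We call $m(X)$ the complexity of the rule at $X$, and write $m_*$ for its supremum over all Gaussian vectors $X$.
\end{definition}

The function $h\log(e+\nu/h)$ increases in both arguments. Hence
\begin{align}\label{eq:mstar}
m_*\le h_*\log\Big(e+\frac{\max_a\nu_a}{h_*}\Big)\qquad\text{whenever}\qquad h_*\ge 1+\max_a k_a+\log|\mathcal A| .
\end{align}
Our main result is the following.

\begin{theorem}\label{thm:info}
Let $Y$ be a polyhedral selection rule on $\R^n$ and $X=\mu+RG$, where $\mu\in\R^n$ and $R\in\R^{n\times d}$ are arbitrary. Then, for every symmetric $B\in\R^{d\times d}$,
\[
\Var\big(\E[G'BG\mid Y(X)]\big)\le 32^2\, m(X)\,\|B\|^2 .
\]
If $B$ is positive semidefinite, then $32$ can be replaced by $16$.
\end{theorem}

\begin{remark}
The left side is the Fisher information at $\theta=0$ in the observation $Y(\mu+Re^{\theta B}G)$. For $B=I_d$, the vector $G$ carries information $2d$, and $k$ fixed, linearly independent linear functions of $G$ carry $2k$.
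\end{remark}

\begin{remark}
Information about the mean is controlled by entropy alone, for any partition \citep{han2018}. Information about the covariance is not: the single bit $\mathbf 1\{|G|^2\le d\}$ carries information of order $d$. The number of inequalities must therefore enter. Corollary~\ref{cor:polytope} shows that the factor $\log(e+\nu/h)$ cannot be improved.
\end{remark}

The proof is given in Section~\ref{sec:proof}. To apply the theorem, note that the likelihood ratio of $e^{\theta B}G$ with respect to $G$ is differentiable in $L^2(\gamma)$ at $\theta=0$, with derivative $x'Bx-\tr B$. Thus, if $\varphi(Y(X))$ is square integrable,
\begin{align}\label{eq:score}
\frac{d}{d\theta}\Big|_{\theta=0}\E\big[\varphi(Y(\mu+Re^{\theta B}G))\big]=\Cov\big(\varphi(Y(X)),\,G'BG\big).
\end{align}
By Theorem~\ref{thm:info} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:cov}
\big|\Cov\big(\varphi(Y(X)),\,G'BG\big)\big|\le 32\,\|B\|\sqrt{m(X)\,\Var\big(\varphi(Y(X))\big)},
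\end{align}
again with $16$ in place of $32$ if $B$ is positive semidefinite.

We call $T:\R^n\to\R$ a \emph{statistic of $Y$} if $T=\varphi\circ Y$ for a Borel function $\varphi$. We call $T$ \emph{homogeneous} if $T(\lambda x)=\lambda T(x)$ for all $\lambda>0$. The passage from insensitivity under scaling to anti-concentration in the next proof follows the idea of \citet{chatterjee2019}.

\begin{theorem}\label{thm:anti}
Let $X\sim\mathcal N(\mu,\Sigma)$ and let $T$ be a statistic of a polyhedral selection rule. Suppose that (a) $T$ is convex, or (b) $T$ is homogeneous and $\mu=0$. Let $F$ be the distribution function of $Z=T(X)-T(\mu)$. Then $Z$ has a density $f$ on $(0,\infty)$ and, for almost every $t>0$,
\[
f(t)\le\frac{16\sqrt{m(X)\,F(t)(1-F(t))}}{t}\le\frac{8\sqrt{m(X)}}{t}.
\]
Moreover, if $\E[Z^2]<\infty$, then
\[
\Var(Z)\ge\frac{(\E[Z])^2}{256\,m(X)} .
\]
\end{theorem}

\begin{remark}
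In case (b) the bound $8\sqrt{m_*}/t$ does not involve $\Sigma$. It therefore holds for every mixture of centered Gaussian laws, for example for every linear image of a vector with independent Laplace or Student coordinates.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Write $X=\mu+RG$ and $Z_\theta=T(\mu+e^\theta RG)-T(\mu)$. For $\theta\ge0$ we have $Z_\theta\ge e^\theta Z$ in case (a) and $Z_\theta=e^\theta Z$ in case (b). Hence, for $t>0$,
\[
F(t)-F(e^{-\theta}t)\le\PP\{Z_\theta>t\}-\PP\{Z_0>t\}.
\]
The right side is at most $\TV(e^\theta G,G)\le\theta\sqrt d$, so $F$ is locally Lipschitz on $(0,\infty)$. At a point where $F$ is differentiable, divide by $\theta$ and let $\theta\downarrow0$. By \eqref{eq:score} and \eqref{eq:cov} with $B=I_d$,
\[
tf(t)\le\Cov\big(\mathbf 1\{Z>t\},|G|^2\big)\le16\sqrt{m(X)F(t)(1-F(t))}.
\]
Similarly, $\E[Z]\le\frac{d}{d\theta}|_{\theta=0}\E[Z_\theta]=\Cov(Z,|G|^2)$. In case (a), $\E[Z]\ge0$ by Jensen's inequality, and in case (b) equality holds. In both cases $|\E[Z]|\le16\sqrt{m(X)\Var(Z)}$.
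\end{proof}

For seminorms the singularity at $t=0$ can be removed.

\begin{corollary}\label{cor:norm}
Let $X$ be a centered Gaussian vector and let $T$ be a seminorm that is a statistic of a polyhedral selection rule. If $Z=T(X)$ has positive mean, then, for all $\varepsilon>0$,
\[
Q(Z,\varepsilon)\le\frac{53\sqrt{m_*}\,\varepsilon}{\E[Z]} .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Write $X=RG$ and let $\sigma>0$ be the maximum of $x\mapsto T(Rx)$ on the unit sphere, attained at $w$. A subgradient at $w$ has norm at most $\sigma$ and inner product $\sigma$ with $w$, so it equals $\sigma w$. Therefore $T(Rx)\ge\sigma|\ip wx|$ for all $x$. In particular, $Z$ has no atom at zero, and it suffices to bound $f$. We first show that
\begin{align}\label{eq:sigma}
f(t)\le 8\sqrt{e\,m_*}/\sigma\qquad\text{for almost every }t>0 .
\end{align}
For $t\ge\sigma$ this follows from Theorem~\ref{thm:anti}. For $t<\sigma$ we single out the direction of largest variance, as does \citet[Proposition 5]{vijaykumar2026}. Put $\widetilde G=G-(1-t/\sigma)\ip wG w$. On $\{x: T(Rx)\le t\}$ the likelihood ratio of $G$ with respect to $\widetilde G$ is at most
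\[
\frac t\sigma\exp\Big(\frac{\sigma^2\ip wx^2}{2t^2}\Big)\le\frac{\sqrt e\,t}{\sigma}.
\]
Theorem~\ref{thm:anti} for $R\widetilde G$ now gives $\PP\{s<Z\le t\}\le(\sqrt e\,t/\sigma)\,8\sqrt{m_*}\log(t/s)$ for $0<s<t$. Letting $s\uparrow t$ proves \eqref{eq:sigma}.

Let $z$ be the median of $Z$. By the Gaussian Poincar\'e inequality, $\E[Z]\le z+\sqrt{\Var(Z)}\le z+\sigma$. If $z<3\sigma$, then \eqref{eq:sigma} gives $f\le32\sqrt{e\,m_*}/\E[Z]$, as required.

If $z\ge3\sigma$, we use the theorem of \citet{latala2005}: a symmetric convex body $K$ with inradius $\varrho$ and $\gamma(K)\le1/2$ satisfies $\gamma(sK)\le(2s)^{\varrho^2/4}\gamma(K)$ for $s\in[0,1]$. Apply it to $\{x:T(Rx)\le z\}$ in the orthogonal complement of the kernel of this seminorm, where $\varrho=z/\sigma\ge3$. It follows that $F(t)\le(2t/z)^2$ for all $t>0$. Theorem~\ref{thm:anti} then gives $f\le32\sqrt{m_*}/z\le43\sqrt{m_*}/\E[Z]$.
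\end{proof}

\section{Suprema, order statistics, and earlier bounds}\label{sec:literature}

We now compute the complexity of three rules and compare the resulting bounds with the literature. The first rule reports where a linear function is maximized over a polytope. The \emph{degree} of a polytope is the largest number of edges that meet at a vertex. For integers $M\ge2$ and $1\le\Delta\le M$, put
\[
\kappa:=\min\Big\{\Delta,\ \log M\,\log\Big(e+\frac{\Delta}{\log M}\Big)\Big\}.
\]

\begin{corollary}\label{cor:polytope}
Let $U\subset\R^n$ be a polytope with at most $M$ vertices and degree at most $\Delta$. Let $X$ be a centered Gaussian vector, and suppose that $Z=\sup_{u\in U}\ip uX$ has positive mean. Then the density of $Z$ is at most $C\sqrt\kappa/t$ at $t>0$, and $\Var(Z)\ge c(\E[Z])^2/\kappa$. If $U=-U$, then also
\[
Q(Z,\varepsilon\E[Z])\le C\min\{1,\varepsilon\sqrt\kappa\},\qquad\varepsilon>0 .
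\]
Conversely, for every $M$ and $\Delta$ there is such a polytope with $U=-U$ for which a standard Gaussian vector $X$ gives $\Var(Z)\le C(\E[Z])^2/\kappa$ and
\[
Q(Z,\varepsilon\E[Z])\ge c\min\{1,\varepsilon\sqrt\kappa\},\qquad\varepsilon>0 .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:polytope}]
Fix $x_0$ such that $\ip u{x_0}$ takes distinct values at the vertices. For a vertex $u$, let $P_u$ consist of those $x$ for which $u$ maximizes $\ip{\cdot}{x+\eta x_0}$ for all small $\eta>0$. These sets partition $\R^n$. A vertex is optimal if and only if no adjacent vertex is better, so $P_u$ is defined by one weak or strict inequality for each edge at $u$. Report $\ip ux$ on $P_u$. By \eqref{eq:mstar} with $h_*=4\log M$, this rule has $m_*\le4\log M\log(e+\Delta/\log M)$.

Alternatively, use a single cell and report the projection onto the linear span of $U$. The span has dimension at most $\Delta+1$, so $m_*\le\Delta+2$. The supremum is a statistic of both rules. Theorem~\ref{thm:anti} and Corollary~\ref{cor:norm} give the first part.

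For the converse it suffices, by \eqref{eq:lower}, to prove the variance bound. If $\Delta\le\log_2M$, take $U=[-1,1]^\Delta$, for which $\Var(Z)\le(\E[Z])^2/\Delta$. Otherwise put
\[
q=\max\Big\{1,\Big\lfloor\frac{\Delta}{2\log_2M}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{\log M}{\log(2q)}\Big\rfloor\ge1,
\]
and let $U$ be the product of $k$ unit balls of $\ell_1^q$. It has $(2q)^k\le M$ vertices and degree $k\max\{1,2q-2\}\le\Delta$. The supremum is a sum of $k$ independent copies of $\max_{i\le q}|G_i|$. This maximum has mean of order $\sqrt{\log(2q)}$ and variance at most $C/\log(2q)$ \citep[e.g.,][]{boucheron2012}. Thus
\[
\frac{(\E[Z])^2}{\Var(Z)}\ge c\,k\log^2(2q)\ge c\log M\log(2q)\ge c\,\kappa. \qedhere
\]
\end{proof}

Since $\kappa\le C\log^2M$, Corollary~\ref{cor:polytope} recovers the density and variance bounds of \citet[Propositions 3 and 6]{vijaykumar2026} in terms of $\log M$, up to constants. For maxima of absolute values, it also removes the factor $\sqrt{\log(1/\varepsilon)}$ from his Corollary 7. The main gain is for polytopes with many vertices and few edges at each. For instance, the spanning tree polytope of a graph on $p$ nodes has $M\le p^p$ and $\Delta\le p^3$. Under any centered Gaussian law of the edge weights, the weight of the heaviest spanning tree thus has relative standard deviation at least $c/(\sqrt p\log p)$. Counting vertices alone gives $c/(p\log p)$.

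The corollary also identifies a setting in which the principle of \citet{giessing2023} is nearly true. Let $U=-U$ and $\sigma^2=\max_{u\in U}\Var(\ip uX)$. Suppose that the union bound has the right order, that is, $\E[Z]\ge c\,\sigma\sqrt{\log M}$. Since $\Var(Z)\le\sigma^2$, we get
\[
\frac{c\,\sigma^2}{\log(e+\Delta)}\le\Var(Z)\le\sigma^2,\qquad Q(Z,\varepsilon)\le\frac{C\varepsilon\sqrt{\log(e+\Delta)}}{\sqrt{\Var(Z)}} .
\]
In this regime the bounds of \citet{ding2015} and \citet{cck2015} have $\log M$ in place of $\log(e+\Delta)$, and they need a lower bound on the variances at all vertices. They can be better than ours when $\E[Z]/\sigma$ is small.

The second rule reports the largest coordinates. Write $x_1^*\ge\dots\ge x_n^*$ for the ordered values of $|x_1|,\dots,|x_n|$.

\begin{corollary}\label{cor:topk}
For $1\le k\le n$, the positions and values of the $k$ coordinates that are largest in absolute value are determined by a polyhedral selection rule with
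\[
m_*\le5k\log^2(en/k).
\]
Consequently, let $X$ be a centered Gaussian vector, let $\psi$ be a homogeneous Borel function, and put $Z=\psi(X_1^*,\dots,X_k^*)$. Then the density of $Z$ is at most $C\sqrt k\log(en/k)/t$ at $t>0$. If $\E[Z^2]<\infty$, then
\[
\Var(Z)\ge\frac{c\,(\E[Z])^2}{k\log^2(en/k)} .
\]
If $x\mapsto\psi(x_1^*,\dots,x_k^*)$ is a norm and $\E[Z]>0$, then $Q(Z,\varepsilon\E[Z])\le C\varepsilon\sqrt k\log(en/k)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:topk}]
Break ties by index and give zero the sign $+1$. As label take the set $S$ of the $k$ leading positions, their signs $(\epsilon_i)_{i\in S}$, and the position $j\in S$ of rank $k$. The cell is defined by
\[
\epsilon_ix_i\ge0\ \ (i\in S),\qquad \epsilon_ix_i\ge\epsilon_jx_j\ \ (i\in S\setminus\{j\}),\qquad \pm x_l\le\epsilon_jx_j\ \ (l\notin S),
\]
with strict inequalities where the tie-breaking requires them. These are at most $2n$ inequalities, and there are at most $k2^k\binom nk$ labels. Report $(x_i)_{i\in S}$ and apply \eqref{eq:mstar} with $h_*=4k\log(en/k)$. The remaining claims follow from Theorem~\ref{thm:anti} and Corollary~\ref{cor:norm}.
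\end{proof}

This covers spacings, trimmed sums, linear combinations of $X_1^*,\dots,X_k^*$ with coefficients of either sign, and suprema over the $k$-sparse vectors of an $\ell_p$ ball. The order of the bounds is attained by $X_k^*$ for independent standard coordinates and $k\le n/2$. Indeed, its mean then has order $\sqrt{\log(en/k)}$ and its variance is at most $C/(k\log(en/k))$ \citep{boucheron2012}.

The density and variance bounds hold for signed order statistics by the same proof. For a single signed order statistic and unit variances, \citet{kozbur2021} bounds the concentration function by $2\varepsilon k(1+\E[X_1^*])$. His bound is dimension-free and also applies at $t=0$, where the factor $k$ is necessary: the $k^{th}$ largest coordinate of $(G,-G)\in\R^{2k}$ is $\min_i|G_i|$.

\begin{remark}[The lasso]
Fix a penalty level and an $n\times p$ design whose columns are in general position. The responses that lead to a given support and sign pattern are described by at most $2p$ inequalities, and on this set the solution is affine \citep{lee2016}. Let $k$ be the larger of $1$ and the expected size of the support. By subadditivity, the entropy of the signed support is at most $k\log(2ep/k)$. Hence the lasso solution is determined by a rule with $m(X)\le Ck\log^2(ep/k)$. No eigenvalue condition on the design is involved.
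\end{remark}

\section{Gaussian comparison and Gaussian approximation in total variation}\label{sec:tv}

Two covariance matrices with the same range can be written as $\Sigma_0=RR'$ and $\Sigma_1=Re^BR'$, where $R$ has full column rank $d$ and $B$ is symmetric. Let $\beta_1,\dots,\beta_d$ be the eigenvalues of $B$, ordered by decreasing absolute value. If $\Sigma_0$ is invertible, these are the logarithms of the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. The total variation distance between $\mathcal N(\mu,\Sigma_0)$ and $\mathcal N(\mu,\Sigma_1)$ has order $\min\{1,(\sum_j\beta_j^2)^{1/2}\}$ \citep{devroye2018}. After selection, only the leading terms of this sum count.

\begin{theorem}\label{thm:comparison}
Let $Y$ be a polyhedral selection rule and $X_s\sim\mathcal N(\mu,Re^{sB}R')$ for $s\in[0,1]$. Let $q$ be an integer with $q\ge m(X_s)$ for all $s\in[0,1]$. Then
\[
\TV\big(Y(X_0),Y(X_1)\big)\le9\Big(\sum_{j\le q\wedge d}\beta_j^2\Big)^{1/2}.
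\]
In particular, if $e^{-\delta}\Sigma_0\preceq\Sigma_1\preceq e^\delta\Sigma_0$, then the distance is at most $9\delta\sqrt{\lceil m_*\rceil}$.
\end{theorem}

\begin{remark}
The order $\delta\sqrt{m_*}$ is optimal. Take $\mu=0$ and $\Sigma_1=e^\delta\Sigma_0$. For a homogeneous statistic $Z$ of $Y(X_0)$, the distance is at least $\sup_{t>0}\PP\{t<Z\le e^{\delta/2}t\}$. In the extremal examples of Section~\ref{sec:literature} with $m_*$ large, Chebyshev's inequality puts half the mass of $\log Z$ in an interval of length $C/\sqrt{m_*}$. The distance is then at least $c\min\{1,\delta\sqrt{m_*}\}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Put $\bar\beta=(\sum_{j\le q\wedge d}\beta_j^2)^{1/2}$. Split the spectral decomposition as $B=B_1+B_2$, where $B_1$ contains the first $q\wedge d$ eigenvalues. Then $\Var(G'B_1G)=2\bar\beta^2$ and $\|B_2\|\le\bar\beta/\sqrt q$. Realize $X_s$ as $\mu+Re^{sB/2}G$. For a Borel set $A$, apply \eqref{eq:score} and \eqref{eq:cov} with $Re^{sB/2}$ in place of $R$. This gives
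\[
\Big|\frac{d}{ds}\PP\{Y(X_s)\in A\}\Big|=\frac12\big|\Cov\big(\mathbf 1\{Y(X_s)\in A\},\,G'B_1G+G'B_2G\big)\big|\le\frac{\sqrt2+32}{4}\,\bar\beta .
\]
Integrate over $s\in[0,1]$.
\end{proof}

Thus, suppose that $\widehat\Sigma$ estimates $\Sigma$ with relative error $\delta$ in the above sense. Then simulation from $\mathcal N(0,\widehat\Sigma)$ reproduces the law of every function of the $k$ largest coordinates, up to an error $C\delta\sqrt k\log(en/k)$. \citet{lopes2026} and \citet{ck2026} prove comparison inequalities for rectangles. Their discrepancy involves only the coordinates and their pairwise sums and differences, so it is easier to control than $\delta$. Theorem~\ref{thm:comparison} requires more of the covariances, but it covers events that are not convex and involve exponentially many polyhedra.

We turn to non-Gaussian data. Let $\xi$ be a centered random vector in $\R^d$ with identity covariance. A \emph{Stein kernel} for $\xi$ is an integrable symmetric random matrix $\tau$ on the same probability space such that $\E[\ip\xi{\nabla g(\xi)}]=\E[\tr(\tau\nabla^2g(\xi))]$ for all smooth $g$ with bounded second derivatives. Quadratic $g$ show that $\E[\tau]=I_d$.

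\begin{theorem}\label{thm:clt}
Suppose that $\xi$ has a Stein kernel with $\E[\|\tau\|^2]\le b^2$. Suppose also that, for some $V\ge1$, $\TV(\xi,\xi+x)\le V|x|$ for all $x\in\R^d$. Let $W=N^{-1/2}\sum_{i=1}^N\xi_i$, where the $\xi_i$ are independent copies of $\xi$. Then, for all $\mu\in\R^n$, all $R\in\R^{n\times d}$, and every polyhedral selection rule $Y$,
\[
\TV\big(Y(\mu+RW),Y(\mu+RG)\big)\le C\,b\,\sqrt{\frac{m_*\log(2d)}{N}}\,\log(2dNV).
\]
\end{theorem}

\begin{remark}
If $\xi$ has independent log-concave coordinates, then the one-dimensional Stein kernels are at most $C(1+|x|)$ and the densities are at most $1$. One can therefore take $b=C\log(2d)$ and $V=\sqrt d$. If $\xi=\rho G$ for an independent scalar $\rho>0$, one can take $\tau=\rho^2I_d$, $b^2=\E[\rho^4]$, and $V=\E[1/\rho]$. This includes multivariate Student laws with more than four degrees of freedom.
\end{remark}

\begin{remark}
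The rate $\sqrt{m_*/N}$ is optimal up to logarithms. Let $\xi$ have i.i.d.\ coordinates with a fixed law and non-zero third moment, and report the first $k$ coordinates. Expanding the characteristic function shows that $|\E[\sin W_1]|$ has order $N^{-1/2}$ for large $N$. Tossing $k$ coins with success probabilities $(1+\sin W_j)/2$ then shows that the distance has order at least $\min\{1,\sqrt{k/N}\}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We use the standard interpolation with a Stein kernel \citep[e.g.,][]{fang2021}. The new ingredient is the Hessian bound \eqref{eq:hessian}. Fix a Borel set $A$, and put
\[
g(x)=\mathbf 1\{Y(\mu+Rx)\in A\},\qquad g_t(x)=\E[g(x+\sqrt t\,G)],\quad t>0 .
\]
Then $\partial_tg_t=\frac12\tr(\nabla^2g_t)$. Since \eqref{eq:cov} holds for all means and covariances, we have, for every $x$ and every symmetric $B$,
\begin{align}\label{eq:hessian}
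\big|\tr(B\nabla^2g_t(x))\big|=\frac1t\big|\Cov\big(g(x+\sqrt t\,G),\,G'BG\big)\big|\le\frac{16\sqrt{m_*}\,\|B\|}{t}.
\end{align}
Let $(\xi_i,\tau_i)$ be independent copies of $(\xi,\tau)$. Conditioning on all summands but one shows that $\bar\tau=N^{-1}\sum_i\tau_i$ is a Stein kernel for $W$. For fixed symmetric matrices $B_i$ and independent random signs $\epsilon_i$, one has $\E\|\sum_i\epsilon_iB_i\|\le(2\log(2d)\,\|\sum_iB_i^2\|)^{1/2}$ \citep[Theorem 4.1.1]{tropp2015}. By symmetrization,
\[
\E\|\bar\tau-I_d\|\le2b\sqrt{2\log(2d)/N}.
\]
Set $\eta=(dN^2V^2)^{-1}$ and $\Psi(s)=\E[g_{s+\eta}(\sqrt{1-s}\,W)]$. For $0<s<1$, the Stein identity and \eqref{eq:hessian} give
\[
|\Psi'(s)|=\frac12\Big|\E\,\tr\big((I_d-\bar\tau)\nabla^2g_{s+\eta}(\sqrt{1-s}\,W)\big)\Big|\le\frac{8\sqrt{m_*}\;\E\|\bar\tau-I_d\|}{s+\eta}.
\]
Hence $|\Psi(1)-\Psi(0)|\le8\sqrt{m_*}\,\E\|\bar\tau-I_d\|\log(1+1/\eta)$.

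It remains to treat the endpoints. By \eqref{eq:hessian},
\[
|\Psi(1)-\E[g(G)]|=|g_{1+\eta}(0)-g_1(0)|\le8\sqrt{m_*}\,\eta .
\]
Shifting only the first summand gives $\TV(W,W+x)\le V\sqrt N|x|$, and so
\[
|\Psi(0)-\E[g(W)]|\le V\sqrt{Nd\eta}=N^{-1/2}.
\]
Add the three bounds and use $b\ge1$ and $m_*\ge1$.
\end{proof}

For the $k$ largest coordinates in the models above, Theorem~\ref{thm:clt} allows $k$ to be as large as $N$ up to logarithmic factors. It is joint in the positions and values of these coordinates. The approximations of \citet{ding2025} and \citet{song2026} for the $k^{th}$ largest coordinate concern distribution functions. Ours is in total variation, and for that some smoothness of the summands is unavoidable.

\section{Proof of Theorem~\ref{thm:info}}\label{sec:proof}

\subsection{Heuristics}

Consider $B=I_d$. Since $\Var(|G|^2)=2d$, the information in $Y$ equals $2d-\E[\Var(|G|^2\mid Y)]$. Given $Y$, the unreported part of $G$ is a Gaussian vector conditioned on a polyhedron $K$. So we must show that such conditioning removes little of the variance of $|G|^2$.

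This is a statement about the second derivative of $\theta\mapsto\log\gamma(e^\theta K)$. The B-inequality of \citet{cordero2004} says that this function is concave for symmetric convex $K$. We need a bound in the opposite direction, for polyhedra in arbitrary position.

Any injective map of $K$ into $(1+\theta)K$ gives a lower bound on $\gamma((1+\theta)K)$. The dilation itself stretches all $d$ directions and gives nothing. We instead use $x\mapsto x+\theta v(x)$, where $v(x)$ is the shortest vector that keeps the image inside $(1+\theta)K$ for all $\theta\ge-1/\Lambda$, for a parameter $\Lambda>1$. The derivative of $v$ turns out to be $\Lambda$ times a projection. That projection may have enormous norm when facets are almost parallel, but the Jacobian depends only on its rank. This is why no non-degeneracy is needed. A union bound over sets of facets then controls the average rank. A variational approach to related second derivatives, for the Gaussian measures of single facets, appears in \citet{lopes2026}.

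\subsection{Details}

We prove three propositions about a single polyhedron and then average over the output. Fix $\Lambda\ge1$ and a polyhedron with non-empty interior,
\[
K=\{x\in\R^d: s_i(x)\ge0\text{ for all }i\in[\nu]\},\qquad s_i(x)=b_i-\ip{u_i}x,
\]
where $[\nu]=\{1,\dots,\nu\}$. Write $\E_K$ and $\Var_K$ for moments of $x$ under $\gamma$ conditioned on $K$. For $S\subseteq[\nu]$ and $x\in\R^d$, let $v_S(x)$ be the point of smallest norm in
\[
C_S(x)=\{y\in K: s_i(y)\le\Lambda s_i(x)\text{ for all }i\in S\},
\]
and let $v_S(x)=0$ if this set is empty. Put $v=v_{[\nu]}$. The first proposition describes this vector field. Piecewise affinity of solutions to parametric quadratic programs is classical \citep[e.g.,][]{bemporad2002}; what matters here is the form of the derivative.

\begin{proposition}\label{prop:field}
The maps $v_S$ are Borel measurable. On $K$, the map $v$ is Lipschitz and satisfies
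\begin{align}\label{eq:field}
0\le s_i(v(x))\le\Lambda s_i(x)\quad(i\in[\nu]),\qquad|v(x)|^2\le\ip x{v(x)} .
\end{align}
There is a Borel map $x\mapsto S(x)\subseteq[\nu]$ on $K$ such that $v(x)=v_{S(x)}(x)$ and, for almost every $x\in K$, the matrix $\Lambda^{-1}Dv(x)$ is idempotent of rank $|S(x)|$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:field}]
Let $x\in K$. Since $\Lambda\ge1$, we have $x\in C_{[\nu]}(x)$. Thus $v(x)\in C_{[\nu]}(x)$, and minimality gives $\ip{v(x)}{x-v(x)}\ge0$. This proves \eqref{eq:field}.

The constraints are affine, so the Karush--Kuhn--Tucker conditions are necessary and sufficient. Together with Carath\'eodory's theorem for cones, they say the following. A point $y\in C_{[\nu]}(x)$ equals $v(x)$ if and only if there are disjoint sets $S,I\subseteq[\nu]$, with $(u_i)_{i\in S\cup I}$ linearly independent, and coefficients $\alpha_i\ge0$ such that
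\begin{align}\label{eq:kkt}
y=\sum_{i\in S}\alpha_iu_i-\sum_{i\in I}\alpha_iu_i,\qquad s_i(y)=\Lambda s_i(x)\ \ (i\in S),\qquad s_i(y)=0\ \ (i\in I).
\end{align}

Fix such a pair $(S,I)$. By linear independence, the equations \eqref{eq:kkt} have a unique solution $(y,\alpha)$ for every $x$, and it is affine in $x$. Let $K_{S,I}$ be the set of $x\in K$ for which this solution satisfies $\alpha\ge0$ and $y\in C_{[\nu]}(x)$. The sets $K_{S,I}$ are finitely many closed polyhedra. They cover $K$, and $v$ is affine on each of them. Every segment in $K$ is therefore covered by finitely many closed segments on which $v$ is one of these affine maps. Hence $v$ is Lipschitz. The same argument shows that each $v_S$ is piecewise affine on the set where $C_S(x)\ne\varnothing$, and so is Borel.

On $K_{S,I}$, the conditions \eqref{eq:kkt} involve only constraints of $C_S(x)$, and $v(x)\in C_S(x)$. They therefore also certify that $v(x)=v_S(x)$.

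Let $\Gamma$ be the linear part of the affine map $x\mapsto y$. By \eqref{eq:kkt}, $\Gamma'u_i=\Lambda u_i$ for $i\in S$ and $\Gamma'u_i=0$ for $i\in I$. The range of $\Gamma$ lies in the span of $(u_i)_{i\in S\cup I}$, so $\Gamma'$ vanishes on the orthogonal complement of this span. Thus $\Gamma'/\Lambda$ is idempotent of rank $|S|$, and so is $\Gamma/\Lambda$.

Finally, enumerate the pairs and take $S(x)$ from the first pair with $x\in K_{S,I}$. Outside the boundaries of the $K_{S,I}$, which form a null set, $Dv(x)$ is the corresponding matrix $\Gamma$.
\end{proof}

Define
\[
\mathcal E=\E_K[\ip x{v(x)}],\qquad\mathcal R=\Lambda\,\E_K[|S(x)|],\qquad L=\log\frac1{\gamma(K)},\qquad r=4L+2+6\nu e^{-\Lambda/8}.
\]
These are finite, because \eqref{eq:field} implies $|v(x)|\le|x|$. We will twice use the following consequence of Jensen's inequality. For an event $A$ of positive probability and a random variable $\zeta$ that is integrable on $A$,
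\begin{align}\label{eq:jensen}
\E[\zeta\mid A]\le\log\frac1{\PP\{A\}}+\log\E[e^\zeta\mathbf 1_A].
\end{align}
The second proposition bounds the size of $v$ by the rank of its derivative.

\begin{proposition}\label{prop:energy}
We have $\mathcal E\le\mathcal R/2+r$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
For $S\subseteq[\nu]$, let $\Pi_S$ be the orthogonal projection onto the span of $(u_i)_{i\in S}$. Let $w_S(x)$ be the unit vector in the direction of $(I_d-\Pi_S)v_S(x)$, or zero if that vector vanishes. Put
\[
\chi_S(x)=|\Pi_Sx|^2+\ip x{w_S(x)}^2 .
\]
The set $C_S(x)$ depends on $x$ only through $\Pi_Sx$, and hence so does $w_S(x)$. Given $\Pi_SG$, the variable $\ip G{w_S(G)}$ is therefore standard normal or zero. Since $\E[e^{G_1^2/4}]=\sqrt2$,
\begin{align}\label{eq:chi}
\E\big[e^{\chi_S(G)/4}\big]\le2^{(|S|+1)/2}.
\end{align}

Now let $x\in K$ and $S=S(x)$. Then $\chi_S(x)$ is the squared norm of the projection of $x$ onto a subspace that contains $v_S(x)=v(x)$. By Cauchy--Schwarz and \eqref{eq:field},
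\[
\ip x{v(x)}^2\le\chi_S(x)\,|v(x)|^2\le\chi_S(x)\,\ip x{v(x)},
\]
so $\ip x{v(x)}\le\chi_{S(x)}(x)$. Summing over all possible values of $S(x)$ and using \eqref{eq:chi}, we obtain
\[
\int_K\exp\Big(\frac{\ip x{v(x)}}4-\frac{\Lambda|S(x)|}8\Big)d\gamma(x)\le\sum_{S\subseteq[\nu]}2^{(|S|+1)/2}e^{-\Lambda|S|/8}=\sqrt2\,\big(1+\sqrt2\,e^{-\Lambda/8}\big)^\nu .
\]
By \eqref{eq:jensen}, $\mathcal E/4-\mathcal R/8\le L+\frac12\log2+\sqrt2\,\nu e^{-\Lambda/8}$. Multiply by $4$.
\end{proof}

The third proposition is the reverse B-inequality. Its right side is linear in the signed quantity $\mathcal D$, which is what will allow us to average it.

\begin{proposition}\label{prop:reverseB}
Put $\mathcal D=d-\E_K[|x|^2]$. For every $\Lambda\ge1$,
\[
2d-\Var_K(|x|^2)\le2(\Lambda+1)\big(\mathcal D+4L+2+6\nu e^{-\Lambda/8}\big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:reverseB}]
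Let $\phi(\theta)=\log\gamma((1+\theta)K)-\log\gamma(K)$. By scaling,
\[
\phi(\theta)=d\log(1+\theta)+\log\E_K\big[e^{-(\theta+\theta^2/2)|x|^2}\big].
\]
Thus $\phi$ is smooth near zero, with
\begin{align}\label{eq:phi}
\phi'(0)=\mathcal D,\qquad\phi''(0)=\Var_K(|x|^2)-2d+\mathcal D .
\end{align}

Let $|\theta|$ be small; $\theta$ may have either sign. Since $v$ is Lipschitz, $x\mapsto x+\theta v(x)$ is injective on $K$. It maps $K$ into $(1+\theta)K$, because \eqref{eq:field} gives
\[
(1+\theta)b_i-\ip{u_i}{x+\theta v(x)}=s_i(x)+\theta s_i(v(x))\ge(1-|\theta|\Lambda)s_i(x)\ge0 .
\]
By Proposition~\ref{prop:field}, its Jacobian is $(1+\theta\Lambda)^{|S(x)|}$ almost everywhere. The change of variables formula yields
\[
e^{\phi(\theta)}\ge\E_K\Big[e^{-\theta\ip x{v(x)}-\theta^2|v(x)|^2/2}\,(1+\theta\Lambda)^{|S(x)|}\Big].
\]
By Jensen's inequality and $\E_K[|v(x)|^2]\le\mathcal E$,
\[
\phi(\theta)\ge-\Big(\theta+\frac{\theta^2}2\Big)\mathcal E+\frac{\mathcal R}\Lambda\log(1+\theta\Lambda).
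\]
Both sides are smooth and vanish at zero, so their difference has a local minimum there. Hence
\[
\mathcal D=\mathcal R-\mathcal E,\qquad\phi''(0)\ge-\mathcal E-\Lambda\mathcal R .
\]
The first relation and Proposition~\ref{prop:energy} give $\mathcal R\le2(\mathcal D+r)$. The second relation and \eqref{eq:phi} then give
\[
2d-\Var_K(|x|^2)=\mathcal D-\phi''(0)\le\mathcal D+\mathcal E+\Lambda\mathcal R=(\Lambda+1)\mathcal R\le2(\Lambda+1)(\mathcal D+r). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The composition of a polyhedral selection rule with an affine map is again such a rule, with the same $k_a$ and $\nu_a$. We may therefore assume that $X=G$. From now on $h$ and $\nu$ are as in Definition~\ref{def:rule}. Write $Y=Y(G)$, let $\hat a$ be the selected label, and put $k=\sum_ap_ak_a$ and $H=\sum_ap_a\log(1/p_a)$, so that $h=1+k+H$.

\medskip\noindent\emph{Step 1: $B=I_d$.}
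Let $\Pi_a$ be the orthogonal projection onto the row space of the linear part of $A_a$, and let $d_a\le k_a$ be its rank. Observing $Y$ is equivalent to observing $(\hat a,\Pi_{\hat a}G)$. For $y$ in the range of $\Pi_a$, define
\[
K_{a,y}=\{z\in\ker\Pi_a: y+z\in P_a\},
\]
and let $q_a(y)$ be its standard Gaussian measure in $\ker\Pi_a$. Then $\PP\{\hat a=a,\ \Pi_aG\in dy\}=q_a(y)\gamma(dy)$. Given $(\hat a,\Pi_{\hat a}G)=(a,y)$, the vector $G-y$ is standard Gaussian in $\ker\Pi_a$ conditioned on $K_{a,y}$, and $|G|^2=|y|^2+|G-y|^2$.

If $q_a(y)>0$, then $K_{a,y}$ agrees up to a null set with a closed polyhedron that has non-empty interior and is defined by at most $\nu_a$ inequalities. Apply Proposition~\ref{prop:reverseB} to it in dimension $d-d_a$; in dimension zero that inequality is trivial. Denote the corresponding values of $\mathcal D$ and $L$ by $\mathcal D_Y$ and $L_Y$. Taking expectations,
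\begin{align}\label{eq:average}
\Var\big(\E[|G|^2\mid Y]\big)&=2\E[d_{\hat a}]+\E\big[2(d-d_{\hat a})-\Var(|G|^2\mid Y)\big]\nonumber\\
&\le2k+2(\Lambda+1)\big(\E[\mathcal D_Y]+4\E[L_Y]+2+6\nu e^{-\Lambda/8}\big).
\end{align}
Since $\int q_a\,d\gamma=p_a$ and $q\mapsto q\log(1/q)$ is concave,
\[
\E[L_Y]=\sum_a\int q_a\log\frac1{q_a}\,d\gamma\le H .
\]
Next, \eqref{eq:jensen} with $\zeta=|\Pi_aG|^2/4$ gives $\E[|\Pi_aG|^2\mid\hat a=a]\le4\log(1/p_a)+2d_a\log2$. Because $\E[|G|^2]=d$,
\[
\E[\mathcal D_Y]=\E\big[|\Pi_{\hat a}G|^2-d_{\hat a}\big]\le4H+(2\log2-1)k\le4H+k/2 .
\]
Insert both bounds into \eqref{eq:average} and use $\Lambda+1\ge2$. For every $\Lambda\ge1$ this gives
\begin{align}\label{eq:linear}
\Var\big(\E[|G|^2\mid Y]\big)\le2(\Lambda+1)\big(8h+6\nu e^{-\Lambda/8}\big).
\end{align}

\medskip\noindent\emph{Step 2: $B=\Pi$ is an orthogonal projection.}
Put $G^\perp=G-\Pi G$. For each value $w$ of $G^\perp$, the map $z\mapsto Y(z+w)$ is a polyhedral selection rule on the range of $\Pi$. Let $h_w$ and $\nu_w$ be its parameters at $\Pi G$. Then $\E[\nu_{G^\perp}]=\nu$, and $\E[h_{G^\perp}]\le h$ because conditioning reduces entropy.

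Enlarging the conditioning increases the variance of a conditional expectation. Moreover, $\E[|\Pi G|^2\mid G^\perp]$ is constant. Applying \eqref{eq:linear} conditionally on $G^\perp$ and averaging, we thus get
\[
\Var\big(\E[|\Pi G|^2\mid Y]\big)\le\Var\big(\E[|\Pi G|^2\mid Y,G^\perp]\big)\le2(\Lambda+1)\big(8h+6\nu e^{-\Lambda/8}\big).
\]
Choose $\Lambda=8\log(e+\nu/h)$. Then $\nu e^{-\Lambda/8}\le h$ and $\Lambda+1\le9\log(e+\nu/h)$. The right side is therefore at most $252\,m(X)\le16^2\,m(X)$.

\medskip\noindent\emph{Step 3: general $B$.}
The map $B\mapsto\Var(\E[G'BG\mid Y])^{1/2}$ is a seminorm on symmetric matrices. A positive semidefinite $B$ equals $\int_0^{\|B\|}\Pi^{(s)}ds$, where $\Pi^{(s)}$ projects onto the eigenspaces with eigenvalues larger than $s$. By Step 2, its seminorm is at most $16\sqrt{m(X)}\,\|B\|$. A symmetric $B$ is the difference of two positive semidefinite matrices of norm at most $\|B\|$, which gives the constant $32$.
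\end{proof}

\end{document}
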